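# Estimating Correlation Clustering Cost in One Pass with Error Proportional to the Number of Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-pass streaming algorithms that estimate the optimal correlation clustering cost $\mathsf{OPT}$ of an $n$-vertex graph. Assadi, Shah, and Wang (NeurIPS 2023) obtained a large constant factor plus an additive error of $\delta n^2$ in $O(\delta^{-5}\log^2 n)$ words. Since $\mathsf{OPT}$ is at most the number $m$ of positive edges, this guarantee is informative only on dense graphs.

We give an algorithm with factor $20$ and additive error $\delta m$ that uses $O(\delta^{-1}\log^2 n)$ words on arbitrarily ordered insertion-only streams. On dynamic streams it uses $O(\delta^{-2}\log^2 n)$ words, with $m$ replaced by the number of pairs that are ever positive. Both versions improve the factor, the additive error, and the space of the earlier theorem at once. We also prove that the dependence $1/\delta$ is optimal, that any factor below $2$ needs $\Omega(\sqrt n)$ bits, and that linear sketches need $\Omega(n^{1/3})$ bits to reach error $\delta m$.

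## 1 Introduction

In correlation clustering [BBC04], every pair of $n$ vertices is labeled $(+)$ or $(-)$. The goal is a partition that minimizes the number of *disagreements*: $(+)$ pairs that are separated and $(-)$ pairs that are together. With $\widetilde O(n)$ memory, a constant-factor solution can be found in one pass over the labels [AW22, BCMT23]. With $o(n)$ memory one can only hope to estimate the optimal cost, and some additive error is unavoidable [ACG+15].

Assadi, Shah, and Wang [ASW23] began the study of this low-memory regime. Their main theorem gives an estimate between $\mathsf{OPT}$ and $C\cdot\mathsf{OPT}+\delta n^2$, where $C\ge 10^7$, using $O(\delta^{-5}\log^2 n)$ words. Their second algorithm has factor $3$ in expectation and uses $2^{O(1/\delta)}\operatorname{polylog}(n)$ space.

Non-adaptive query algorithms can also be run on a stream. Bonchi, García-Soriano, and Kutzkov [BGK13] separate cost $\delta n^2/5$ from cost $\delta n^2$ with $O(\delta^{-2})$ queries, and reach purely additive error $\delta n^2$ with $\operatorname{poly}(1/\delta)$ queries. Further testers appear in [AA21, DGHW26]. In the incomparable node-arrival model, Liu, Villalobos, and Zhang [LVZ26] obtain a constant factor and error $n^\kappa$ with several passes and $\widetilde O(n^{1-\kappa/4})$ space.

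All the polylogarithmic-space algorithms above measure their error against $n^2$. But the clustering into singletons costs exactly $m$, the number of $(+)$ pairs. So when $m\le\delta n^2$, simply reporting $m$ meets their guarantees. This leads to the following question:

> *Can a single pass with* $\operatorname{polylog}(n)$ *space tell whether a **sparse** graph is clusterable?*

### 1.1 Our Contributions

We call $\mathsf{ALG}$ an $(\alpha,\beta)$-approximation if $\mathsf{OPT}\le\mathsf{ALG}\le\alpha\cdot\mathsf{OPT}+\beta$. Our main result answers the question at every density, with no assumption on the degrees or the arrival order.

> **Result 1.** One pass over an insertion-only stream and $O(\delta^{-1}\log^2 n)$ words give a $(20,\delta m)$-approximation with high probability. On dynamic streams, $O(\delta^{-2}\log^2 n)$ words give a $(20,\delta m^*)$-approximation, where $m^*\le\binom n2$ counts the pairs that are ever labeled $(+)$.

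Thus $s$ words yield additive error $\widetilde O(m/s)$ on insertion-only streams, compared with $\widetilde O(n^2/s^{1/5})$ in [ASW23]. Three lower bounds complement the algorithm.

> **Result 2.** For any finite $\alpha$, even an $(\alpha,\delta n^2)$-approximation needs $\Omega(\min\{1/\delta,n\})$ bits in one pass.

So for insertion-only streams and $\delta\ge 1/n$, the space in Result 1 is optimal up to logarithmic factors.

> **Result 3.** For any constant $\alpha<2$ and a small enough constant $\varepsilon>0$, an $(\alpha,\varepsilon n)$- or $(\alpha,\varepsilon m)$-approximation needs $\Omega(\sqrt n)$ bits in one pass.

The corresponding bound in [ASW23] covers $\alpha<6/5$.

> **Result 4.** For any finite $\alpha$ and any $\delta<1/2$, a linear sketch that gives an $(\alpha,\delta m)$-approximation needs $\Omega(n^{1/3})$ bits.

The algorithms of [ASW23] and all non-adaptive query algorithms are linear sketches. Result 1 is therefore out of reach for those methods.

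We leave open the best factor, which lies between $2$ and $20$. For dynamic streams we do not know whether $\delta^{-2}$ and $m^*$ are necessary. On dense graphs the smaller factors of [BGK13, ASW23] remain useful: one can run those algorithms alongside ours and report the smallest estimate.

### 1.2 Our Techniques

**Upper bound.** Davies, Moseley, and Newman [DMN23, DMN24] brought the Jaccard distance between neighborhoods to correlation clustering, and showed that its sum over the $(+)$ edges is $O(\mathsf{OPT})$. We cannot estimate this sum by sampling edges, because by the time a sampled edge $uv$ arrives, much of both neighborhoods has gone by.

We use a *forward* distance instead. It compares the whole neighborhood of $u$ with the neighbors of $v$ that arrive after $uv$. This can be sampled: we choose $u$ in advance, at each of $O(\log n)$ degree scales, and apply min-wise hashing [Bro97, Ind01]. The idea of following a sampled edge into the future comes from triangle counting [PTTW13, KP20, JK21].

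The main step is to show that the forward distances sum to at least $\frac{2}{13}\mathsf{OPT}$ in every arrival order. The difficulty is that an induced path $u,v,x$ is seen only from its earlier end $u$, and it counts for almost nothing if $u$ has large degree. We handle this with a discharging argument that moves a quadratic function of the distances along each edge.

**Lower bounds.** Results 2 and 3 are reductions from Index and Boolean Hidden Matching, the kinds of problems also used in [ASW23], with different gadgets. Result 4 adapts the Fourier-analytic argument of Kallaugher, Kapralov, and Price [KKP18] for triangle counting.

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E)$ be the graph of $(+)$ pairs, and let $m=|E|$. Write $N(v)$ for the neighborhood of $v$ and $N[v]=N(v)\cup\{v\}$. An *arc* is an ordered pair $(u,v)$ with $uv\in E$. A *bad triple* is an induced path on three vertices; every clustering has a disagreement inside each bad triple.

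A word has $O(\log n)$ bits, and "with high probability" means with probability at least $1-1/n$. We assume $\delta\ge n^{-2}$, since otherwise the graph can be stored.

### 2.2 The Streaming Model

The set $V=[n]$ is known in advance. A *dynamic* stream inserts and deletes copies of $(+)$ edges, and multiplicities stay between $0$ and $\operatorname{poly}(n)$. The set $E$ consists of the pairs with positive final multiplicity. An *insertion-only* stream has no deletions. Our algorithm ignores updates to $(-)$ labels, so it applies to both models of [ASW23].

Let $G^*$ be the graph of pairs that are ever inserted, with $m^*$ edges and neighborhoods $N^*(v)$. For insertion-only streams, $G^*=G$. For $e\in E$, let $\tau(e)$ be the last time the multiplicity of $e$ rises from $0$ to $1$. These times are distinct.

### 2.3 Standard Technical Tools

Fix $\eta=10^{-3}$ and $\ell=\lceil\log_2(2n^2)\rceil$. Hash values are uniform on $\{1/R,2/R,\dots,1\}$, where $R=\Theta(n^2)$ is a power of two and the hidden constant is large. In particular, $R\ge\max\{2^\ell,n^2/\eta\}$. An $O(1)$-wise independent hash function takes $O(1)$ words.

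**Proposition 2.1** ([Ind01]). *There is a constant $k\ge 7$, depending only on $\eta$, such that the following holds. If $\pi$ is a $k$-wise independent hash function and $x\in X\subseteq V$, then $x$ is the unique minimizer of $\pi$ on $X$ with probability $(1\pm\eta)/|X|$.*

**Proposition 2.2** ([BJK+02]). *With $O(\log n)$ words, one can compute in one pass a number that lies in $[m^*,2m^*]$ with probability at least $1-n^{-2}$.*

For $\pi$ as in Proposition 2.1, write $\mu(X)=\min_{x\in X}\pi(x)$.

**Lemma 2.3.** *Let $X\subseteq V$ have size $s\ge1$, and let $x\in V$. Then*

$$\text{(i) }\ \mathbb E[s\mu(X)]=O(1),\qquad \text{(ii) }\ \mathbb E\Big[(1+s\mu(X))\cdot\mathbf 1\big[\pi(x)\le 2\mu(X)+2/s\big]\Big]=O(1/s).$$

*Proof.* The case $s=1$ is trivial. Otherwise let $W=1+s\mu(X\setminus\{x\})$, so that $W\ge 1+s\mu(X)$, and condition on $\pi(x)$.

For $2\le w\le 2s$, the event $W>w$ implies that no element of $X\setminus\{x\}$ has hash at most $w/(2s)$. The number of such elements is a sum of $6$-wise independent indicators with mean $\lambda\ge w/8$. Its sixth central moment is $O(\lambda^3)$, so it is zero with probability $O(\lambda^{-3})$. Since $W\le 2s$, we get $\Pr[W>w\mid\pi(x)]=O(w^{-3})$ for all $w\ge1$. This gives (i).

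The event in (ii) implies $\pi(x)\le 2W/s$. Splitting by $W\in(w,2w]$ for $w=1,2,4,\dots$ bounds the expectation by $\sum_w 2w\cdot(4w/s)\cdot O(w^{-3})=O(1/s)$. ∎

## 3 An Algorithm based on Forward Jaccard Distances

This section proves Result 1.

**Theorem 1.** *For every $\delta\in(0,1)$, there is a single-pass algorithm that outputs a $(20,\delta m^*)$-approximation with high probability. It uses $O(\delta^{-2}\log^2 n)$ words on dynamic streams. On insertion-only streams, where $m^*=m$, it uses $O(\delta^{-1}\log^2 n)$ words. It needs no advance knowledge of $m$ or $m^*$.*

The proof rests on the following quantities.

**Definition 1.** For an arc $(u,v)$, let

$$A(u,v)=N[v]\setminus N[u],\qquad B(u,v)=\{x\in A(u,v):\tau(vx)>\tau(uv)\},$$

$$y(u,v)=\frac{|A(u,v)|}{|A(u,v)|+|N[u]|},\qquad \varphi(u,v)=\frac{|B(u,v)|}{|B(u,v)|+|N[u]|}.$$

We call $\varphi(u,v)$ the *forward distance*. Let $J=\sum y(u,v)$ and $\Phi=\sum\varphi(u,v)$, both summed over all arcs.

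Note that $y(u,v)+y(v,u)=|N[u]\triangle N[v]|/|N[u]\cup N[v]|$ is the Jaccard distance between the two neighborhoods. Also, $\Phi\le J$.

Section 3.1 builds an estimator whose mean lies essentially between $\Phi$ and $J$. Section 3.2 shows that both are $\Theta(\mathsf{OPT})$. Section 3.3 combines the two.

### 3.1 A Sketching Tool for Forward Distances

The tool has two parameters: a guess $M=2^h\le 2^\ell$ for $m^*$, and a capacity $L$. On insertion-only streams we set $L=\infty$.

---

**Algorithm 1. Forward-Tool$(M,L)$**

**Pre-Processing:** Independently draw a $k$-wise independent hash $\pi$ on $V$, a pairwise independent hash $g$ on $V$, and a pairwise independent hash $\sigma$ on $V\times V$. For $0\le i\le\ell$, call $u$ an *$i$-root* if $g(u)\le 2^i/M$.

**During the Stream:**

1. For every $i$, every $i$-root $u$, and every $v$ such that $uv$ currently has positive multiplicity:
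   - keep a *neighbor record* $(i,u,v)$ if $\pi(v)\le 2^{-i}$;
   - keep an *arc record* $(i,u,v)$ if $\sigma(u,v)\le 2^{-i}$.

   A record stores the multiplicity of $uv$. It is created when that multiplicity rises from $0$ to $1$, and erased when it returns to $0$.

2. Each arc record $(i,u,v)$ has a *list* of counters $\kappa_x$, all zero at its creation. On each later update $\pm1$ to a pair $vx$ with $x\ne u$ and $\pi(x)\le2^{-i}$, set $\kappa_x\leftarrow\max\{0,\kappa_x\pm1\}$. Only positive counters are stored. If there are ever more than $L$ of them, discard the list and mark the record as *overflowed*.

**Post-Processing:**

1. Let $\mu_u=\mu(N[u])$ and $\operatorname{lev}(u)=\min\{h,\lfloor\log_2(1/\mu_u)\rfloor\}$.
2. An arc record $(i,u,v)$ *fires* if $i=\operatorname{lev}(u)$, and either it has overflowed or its list contains some $x$ with $\pi(x)<\mu_u$.
3. Output $Z=M\cdot(\text{number of records that fire})$.

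---

The post-processing needs only stored data. For an $i$-root $u$, the value $\pi(u)$ and the neighbor records at level $i$ show whether $\mu_u\le2^{-i}$, and if so they give $\mu_u$. This decides whether $i=\operatorname{lev}(u)$.

A record takes $O(L)$ words. On insertion-only streams only the smallest hash in each list matters, so a record takes $O(1)$ words.

**Lemma 3.1.** *Suppose $M\ge m^*\ge1$. Then:*

1. *the largest number of records held at any time has expectation at most $4(\ell+1)$;*
2. $(1-\eta)\Phi\le\mathbb E[Z]\le(1+2\eta)J+O(m^*/L)$;
3. $\mathbb E[Z^2]=O\big(M(J+m^*/L)\big)$.

For an arc $(u,v)$, let $I(u,v)$ indicate that the arc record $(\operatorname{lev}(u),u,v)$ would fire if it were kept. This depends only on $\pi$ and the stream. Let $\omega_u=1+|N[u]|\,\mu_u$. By the definition of the level,

$$\mu_u\le 2^{-\operatorname{lev}(u)}\le 2\mu_u+1/M.\tag{1}$$

**Claim 3.2.** *Let $r_v=|N^*(v)|/(L\,|N[v]|)$. For every arc $(u,v)$,*

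$$(1-\eta)\varphi(u,v)\le\mathbb E[I(u,v)]\le(1+2\eta)y(u,v)+O(r_v),$$

$$\mathbb E[I(u,v)\,\omega_u]=O\big(y(u,v)+r_v\big).$$

*Proof.* We drop the argument $(u,v)$. The record is last created at time $\tau(uv)$. By induction on the updates, $\kappa_x$ never exceeds the multiplicity of $vx$. For a tracked $x$, the two are equal from any moment at which the multiplicity is zero. So if there is no overflow, the final list is contained in $N(v)$, and by (1) it contains every $x\in B$ with $\pi(x)<\mu_u$.

In particular, $I=1$ whenever $\pi$ has a unique minimizer on $B\cup N[u]$ and it lies in $B$. Proposition 2.1 now gives the lower bound.

For the upper bounds, let $I^+$ indicate that some $x\in A$ has $\pi(x)<\mu_u$. Let $X=N[u]\cup N[v]$ and $s=|X|$. If $I^+=1$, then either the minimizer of $\pi$ on $X$ is unique and lies in $A$, or two elements of $A$ have equal hashes. Hence

$$\mathbb E[I^+]\le(1+\eta)y+|A|n/R\le(1+2\eta)y.$$

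Next apply Lemma 2.3 to the set $N[u]$. Part (i) gives $\mathbb E[I^+\omega_u]=O(1)$. Part (ii), summed over $x\in A$, gives $\mathbb E[I^+\omega_u]=O(|A|/|N[u]|)$. The smaller of these two bounds is $O(y)$.

Finally, suppose $I=1$ and $I^+=0$. Then $\mu_u=\mu(X)$, so the record can only have fired by overflowing. Since $X$ is connected, $s\le m+1\le2M$. By (1), more than $L$ vertices of $N^*(v)$ therefore have hash at most $2\mu(X)+2/s$. Thus

$$I(1-I^+)\,\omega_u\le\frac1L\sum_{x\in N^*(v)}(1+s\mu(X))\cdot\mathbf 1\big[\pi(x)\le2\mu(X)+2/s\big].$$

By Lemma 2.3(ii) and $s\ge|N[v]|$, the right side has expectation $O(r_v)$. Both upper bounds follow, since $\omega_u\ge1$. ∎

*Proof of Lemma 3.1.* A record is specified by its type, its level, and one of the $2m^*$ arcs of $G^*$. Its hash conditions do not depend on time, and they hold with probability at most $(2^i/M)2^{-i}=1/M$. This proves item 1.

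Now fix $\pi$. Since $\operatorname{lev}(u)\le h$, the arc record $(\operatorname{lev}(u),u,v)$ of each arc is kept with probability exactly $1/M$. So $\mathbb E[Z\mid\pi]=S$, where $S=\sum I(u,v)$. The values $r_v$ sum over all arcs $(u,v)$ to at most $2m^*/L$. Claim 3.2 then gives item 2.

The records of two arcs with different tails are both kept with probability $1/M^2$. For two distinct arcs with the same tail $u$, the probability is $2^{-\operatorname{lev}(u)}/M$. Using $S\le2m\le2M$, $|N(u)|\le M$, and (1),

$$\mathbb E[Z^2\mid\pi]\le MS+S^2+M\sum_{(u,v)}I(u,v)\,|N(u)|\,2^{-\operatorname{lev}(u)}\le4M\sum_{(u,v)}I(u,v)\,\omega_u.$$

Claim 3.2 gives item 3. ∎

### 3.2 Using Forward Distances for Correlation Clustering

The next lemma is the main structural statement of the paper.

**Lemma 3.3.** *For every graph and every ordering $\tau$ of its edges,*

$$\tfrac{2}{13}\,\mathsf{OPT}\le\Phi\le J\le3\,\mathsf{OPT}.$$

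We begin with the last inequality. A bound of this form is in [DMN24]; we include the short proof.

**Claim 3.4.** $J\le3\,\mathsf{OPT}$.

*Proof.* Fix an optimal clustering. Each edge between two clusters contributes at most $1$ to $J$, for a total of at most $\mathsf{OPT}$.

Now take an edge $uv$ inside a cluster and a vertex $x\in N[u]\triangle N[v]$. One of the pairs $ux$, $vx$ is a disagreement. Charge it $1/|N[u]\cup N[v]|$; these charges pay for the contribution of $uv$. A disagreement $ux$ receives at most $|N(u)|/|N[u]|\le1$ from edges at $u$, and likewise at most $1$ from edges at $x$. So the charges total at most $2\,\mathsf{OPT}$. ∎

For the first inequality we construct a clustering. As in [DMN24], we isolate a vertex whose $(-)$ pairs would cost too much.

**Claim 3.5.** *Let $\psi(u,v)=\min\{|B(u,v)|,\,|N[u]\cap N[v]|\}/|N[u]|$. Then*

$$\mathsf{OPT}\le\sum_{(u,v)}\big(y(u,v)+\psi(u,v)\big).$$

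*Proof.* Order $V$ uniformly at random, and let $p(u)$ be the first vertex of $N[u]$. Say that $u$ *withdraws* if $p(u)=v\neq u$ and $|B(u,v)|>|N[u]\cap N[v]|$. Withdrawn vertices become singletons. The other vertices are grouped by their value of $p$. There are three kinds of disagreements.

1. *Edges $uw$ with $p(u)\ne p(w)$.* This happens exactly when the first vertex of $N[u]\cup N[w]$ lies in $N[u]\triangle N[w]$. The expected number of such edges is $J$.
2. *Edges $uw$ with $p(u)=p(w)=v$, where $u$ withdrew.* Here $w\in N[u]\cap N[v]$. Charge the edge to the arc $(u,v)$.
3. *Non-edges $ux$ inside the group with value $v$.* Here $v$ is a common neighbor of $u$ and $x$. Name the ends so that $\tau(uv)<\tau(vx)$, which gives $x\in B(u,v)$. Charge the pair to the arc $(u,v)$.

An arc $(u,v)$ is charged only when $p(u)=v$, which has probability $1/|N[u]|$. If $u$ withdraws, the arc receives only charges of the second kind. Otherwise it receives only charges of the third kind. In both cases it receives at most $\min\{|B(u,v)|,|N[u]\cap N[v]|\}$ charges. ∎

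It remains to compare this bound with $\Phi$. We group the arcs by their head and add $y(u,v)^2-y(v,u)^2$ to each arc. These additions cancel over the whole graph.

**Claim 3.6.** *For a vertex $v$, let $\Phi_v=\sum_{u\in N(v)}\varphi(u,v)$. Then*

$$\sum_{u\in N(v)}\Big(y(u,v)+\psi(u,v)+y(u,v)^2-y(v,u)^2\Big)\le\tfrac{13}{2}\,\Phi_v.$$

*Proof.* Let $D=|N[v]|$. For $u\in N(v)$, put

$$a_u=|A(u,v)|,\quad b_u=|B(u,v)|,\quad c_u=|N[u]\cap N[v]|,\quad e_u=|N[u]\setminus N[v]|,\quad \rho_u=\frac{D}{D+e_u}.$$

Write $y_u,\varphi_u,\psi_u$ for the values on the arc $(u,v)$, and write $q_u=y(v,u)$. We have $D=a_u+c_u$, $|N[u]|=c_u+e_u$, and $b_u\le a_u$. Therefore

$$q_u=1-\rho_u,\qquad y_u=\frac{\rho_ua_u}{D}\le\rho_u,\qquad \frac{\rho_ub_u}{D}\le\frac{b_u}{b_u+c_u+e_u}=\varphi_u.\tag{2}$$

Let $T=\{(u,x):u\in N(v),\ x\in B(u,v)\}$. Every non-adjacent pair in $N(v)$ appears in $T$ in exactly one order. So $u$ lies in $a_u$ pairs of $T$, and it is the first entry of $b_u$ of them.

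**Step 1: the terms $\psi_u$.** Since $\frac{c_u}{c_u+e_u}\le\frac{D}{D+e_u}=\rho_u$,

$$\psi_u\cdot(b_u+c_u+e_u)=\min\{b_u,c_u\}+b_u\cdot\frac{\min\{b_u,c_u\}}{c_u+e_u}\le(1+\rho_u)b_u.$$

That is,

$$\psi_u\le(1+\rho_u)\varphi_u.\tag{3}$$

**Step 2: the terms $y_u+y_u^2$.** Let $z_u=\rho_u(1+y_u)$. By (2), $z_u\le\rho_u(1+\rho_u)\le2$, and

$$\sum_u(y_u+y_u^2)=\frac1D\sum_ua_uz_u=\frac1D\sum_{(u,x)\in T}(z_u+z_x).$$

Split $z_x$ as $(1-q_u^2)z_x+q_u^2z_x$, and note that $1-q_u^2=\rho_u(2-\rho_u)$. This gives

$$z_u+z_x\le\rho_u(1+\rho_u)+2\rho_u(2-\rho_u)+q_u^2z_x=\rho_u(5-\rho_u)+q_u^2z_x.$$

Define $\beta=\frac1D\sum_uq_u$ and $t=\frac1D\sum_uy_u-\beta$. Then $\frac1D\sum_x\rho_x\le1-\beta$. Since $z_x\le\rho_x+y_x$, we get $\frac1D\sum_xz_x\le1+t$. Summing over $T$ and using (2),

$$\sum_u(y_u+y_u^2)\le\sum_u(5-\rho_u)\varphi_u+(1+t)\sum_uq_u^2.\tag{4}$$

Adding (3) to (4), the left side of the claim is at most $6\Phi_v+t\sum_uq_u^2$.

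**Step 3: the remainder.** If $t\le0$, we are done. Otherwise $t\sum_uq_u^2\le D\beta t$, and it suffices to show $D\beta t\le\Phi_v/2$.

Since $\rho_x=\rho_u\rho_x+q_u\rho_x\le\rho_u+q_u\rho_x$,

$$D(t+\beta)=\sum_uy_u=\frac1D\sum_{(u,x)\in T}(\rho_u+\rho_x)\le\frac1D\sum_{(u,x)\in T}(2\rho_u+q_u\rho_x)\le2\Phi_v+D\beta(1-\beta).$$

Hence $D(t+\beta^2)\le2\Phi_v$. So it is enough to prove $4\beta t\le t+\beta^2$.

This is clear when $\beta\le1/4$. For larger $\beta$, note that $y_u\le\rho_u$ implies $t\le1-2\beta$. Then

$$t(4\beta-1)\le(1-2\beta)(4\beta-1)=\beta^2-(3\beta-1)^2\le\beta^2.\qquad∎$$

*Proof of Lemma 3.3.* Sum Claim 3.6 over all $v$. The squared terms cancel, because the reverse of an arc is an arc. Claim 3.5 then gives $\mathsf{OPT}\le\frac{13}{2}\Phi$. The other two inequalities come from Definition 1 and Claim 3.4. ∎

### 3.3 The Forward Distance-based Algorithm

We now average copies of the tool and remove the need to know $m^*$. The parameter $K=\Theta(1/\delta)$ is fixed below. So is $L=\Theta(1/\delta)$, which is used only on dynamic streams.

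---

**Algorithm 2. Estimate $\mathsf{OPT}$**

**Pre-Processing:** Create $\Theta(\log n)$ groups, each with $K$ copies of Forward-Tool. All copies are independent. The copies in a group share a guess $M'$, initially $1$.

**During the Stream:**

1. Run all copies, and independently run the algorithm of Proposition 2.2.
2. While a group holds more than $40K(\ell+1)$ records, double its $M'$ and erase the records $(i,u,v)$ for which $u$ is no longer an $i$-root. Stop the group if $M'>2^\ell$.

**Post-Processing:**

1. If no edge was inserted, output $0$. Otherwise let $M$ be the least power of two that is at least the estimate of $m^*$.
2. A group with $M'>M$ reports $0$. Every other group raises $M'$ to $M$, erases records as above, and reports the average of its $K$ outputs.
3. Let $\widetilde Z$ be the median report, and let $\Delta=\delta M/100$. Output $6.6\,(\widetilde Z+\Delta)$.

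---

**Finalizing the proof of Theorem 1.** One update creates $O(K\ell)$ records in a group, so a group always holds $O(K\ell)$ records. The total number of records is $O(\delta^{-1}\log^2n)$. Each takes $O(1)$ words on insertion-only streams and $O(1/\delta)$ words on dynamic streams. This gives both space bounds.

Condition on the value of $M$, and assume $m^*\le M\le4m^*$. This holds with probability at least $1-n^{-2}$, and it implies $M\le2^\ell$.

Doubling the guess only removes records; it does not change those that remain. So each copy is always in the state it would have reached by using its current guess from the start. Imagine running a group with the fixed guess $M$ and no budget, and let $\bar Z$ be its average output. By Lemma 3.1(1) and Markov's inequality, this run stays within the budget with probability at least $9/10$. In that case the real group never doubles past $M$, and it reports $\bar Z$.

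Choose $L$ so that the term $O(m^*/L)$ in Lemma 3.1(2) is at most $\Delta$. By Lemmas 3.1 and 3.3, $\operatorname{Var}[\bar Z]=O(M(\mathsf{OPT}+\Delta)/K)$. Since $(\eta\,\mathsf{OPT}+\Delta)^2\ge\eta\Delta(\mathsf{OPT}+\Delta)$, Chebyshev's inequality gives

$$\Pr\big[\,|\bar Z-\mathbb E\bar Z|>\eta\,\mathsf{OPT}+\Delta\,\big]=O\Big(\frac{1}{\eta\delta K}\Big)\le\frac1{10}$$

for a suitable $K$.

The same two lemmas give $(1-\eta)\frac{2}{13}\mathsf{OPT}\le\mathbb E\bar Z\le3(1+2\eta)\mathsf{OPT}+\Delta$. So each group independently, with probability at least $4/5$, reports a value in

$$\big[\,0.152\,\mathsf{OPT}-\Delta,\ \ 3.007\,\mathsf{OPT}+2\Delta\,\big].$$

By a Chernoff bound, $\widetilde Z$ lies in this interval with probability at least $1-n^{-2}$. The output is then at least $\mathsf{OPT}$ and at most $19.85\,\mathsf{OPT}+19.8\Delta\le20\,\mathsf{OPT}+\delta m^*$. ∎

## 4 A Lower Bound for $\delta n^2$ Additive Error

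The lower bounds in this section and the next hold even if every pair appears exactly once in the stream, with its label.

**Theorem 2.** *Let $\alpha\ge1$ and $0<\delta<1/100$. A single-pass algorithm that outputs an $(\alpha,\delta n^2)$-approximation with probability $2/3$ uses $\Omega(\min\{1/\delta,n\})$ bits.*

*Proof.* In Index, Alice has $x\in\{0,1\}^N$, and Bob has $i\in[N]$ and must output $x_i$. This needs $\Omega(N)$ bits of one-way communication [KNR99].

Take $N=\lfloor\min\{1/(40\delta),n/3\}\rfloor$ and $b=\lfloor n/(3N)\rfloor\ge n/(6N)$. Create sets $P,Q$ of size $Nb$ and sets $X_1,\dots,X_N$ of size $b$. Any remaining vertices have only $(-)$ labels.

Alice streams the pairs with no end in $Q$. Her $(+)$ pairs are those inside $P\cup\bigcup_{j:x_j=1}X_j$ and those inside each $X_j$. She sends the memory to Bob, who streams the other pairs. His $(+)$ pairs are those inside $Q\cup X_i$.

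If $x_i=0$, then $G$ is a disjoint union of cliques, so the output is at most $\delta n^2$. If $x_i=1$, then all $(Nb)^2b$ triples in $P\times X_i\times Q$ are bad, and each pair lies in at most $Nb$ of them. Hence

$$\mathsf{OPT}\ge Nb^2\ge n^2/(36N)>\delta n^2.$$

So the output reveals $x_i$. ∎

## 5 A Lower Bound for Factors below 2

**Theorem 3.** *Fix $\alpha\in[1,2)$ and $0<\varepsilon<(2-\alpha)/6$. A single-pass algorithm that outputs an $(\alpha,\varepsilon n)$-approximation with probability $2/3$ uses $\Omega(\sqrt n)$ bits, even on graphs with $m\le n$.*

*Proof.* In Boolean Hidden Matching, $N$ is a multiple of $4$ and Alice has $x\in\{0,1\}^N$. Bob has a perfect matching on $[N]$, with a bit $w_{ij}$ on each matching edge. They are promised that $x_i\oplus x_j\oplus w_{ij}$ is the same bit $b$ on all matching edges. Computing $b$ needs $\Omega(\sqrt N)$ bits of one-way communication [GKK+07, VY11].

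Create vertices $z_i,a_{i,0},a_{i,1}$ for each $i$, so that $n=3N$. Other large values of $n$ are handled by adding $O(1)$ isolated vertices. Alice labels the pairs that contain some $z_i$, and her $(+)$ edges are $z_ia_{i,x_i}$. Bob labels the other pairs. His $(+)$ edges are $a_{i,c}\,a_{j,c\oplus w_{ij}}$, for each matching edge $ij$ and each $c\in\{0,1\}$. Thus $m=2N$.

If $b=0$, each matching edge yields a four-vertex path and an isolated edge, which cost $1$ in total. If $b=1$, it yields two three-vertex paths, which cost $2$. So $\mathsf{OPT}$ is $N/2$ or $N$, respectively. Since $\alpha N/2+3\varepsilon N<N$, the output reveals $b$. ∎

## 6 A Lower Bound for Linear Sketches

Algorithm 1 depends on the order of the stream. We show that linear sketches, which ignore the order, need polynomial space.

Suppose three players with shared randomness hold disjoint parts of $E$. Each sends one message to a referee, who outputs the estimate. A linear sketch gives such a protocol, since the referee can add the three sketches.

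**Theorem 4.** *Let $\alpha\ge1$ and $\delta<1/2$. If the referee outputs an $(\alpha,\delta m)$-approximation with probability $2/3$, then the messages have $\Omega(n^{1/3})$ bits.*

*Proof.* We follow the method of [KKP18]. Let $n=6N$ with $N$ even, adding isolated vertices if necessary. Suppose that messages have $s=\lfloor N^{1/3}/20\rfloor$ bits.

**The instances.** Take disjoint sets $U_1,U_2,U_3$ of size $N$. Partition their union uniformly at random into $N$ triples, each with one element from every set. Player $p$ gets the induced matching between $U_p$ and $U_{p+1}$ (indices mod $3$), with a bit on each matching edge. The bits are uniform subject to having parity $b$ on every triple.

Replace each element by two vertices. Replace each matching edge by two $(+)$ edges, parallel if its bit is $0$ and crossed if its bit is $1$. If $b=0$, then $G$ consists of disjoint triangles and $\mathsf{OPT}=0$. If $b=1$, it consists of $N$ disjoint six-cycles. Each has six bad triples, and each pair lies in at most two of them, so $\mathsf{OPT}\ge3N=m/2$.

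The referee therefore learns $b$ with probability $2/3$. By averaging, we may fix the protocol's randomness. The two message distributions must then have total variation distance at least $1/3$.

**Fourier expansion.** Fix the matchings, and index each player's bits by the triples. Let $f_{p,a}:\{0,1\}^N\to\{0,1\}$ indicate the bit strings on which player $p$ sends $a$. Let $F_p(S)=\sum_a|\hat f_{p,a}(S)|$.

Relative to the uniform distribution, the three bit strings have joint density $\sum_S(-1)^{b|S|}\chi_S(x^1)\chi_S(x^2)\chi_S(x^3)$. So, given the matchings, the distance is at most

$$\sum_{|S|\text{ odd}}F_1(S)F_2(S)F_3(S).\tag{5}$$

The Bonami–Beckner inequality [OD14] states that $\sum_S\theta^{|S|}\hat f(S)^2\le\|f\|_{1+\theta}^2$ for $\theta\in[0,1]$. By Minkowski's inequality and concavity,

$$\sum_S\theta^{|S|}F_p(S)^2\le\Big(\sum_a(\mathbb Ef_{p,a})^{1/(1+\theta)}\Big)^2\le4^{\theta s}.$$

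For $1\le r\le N/2$, take $\theta=\min\{1,r/s\}$. This gives $\sum_{|S|=r}F_p(S)^2\le W_r$, where $W_r=(4s/r)^r$ for $r\le s$ and $W_r=4^s$ otherwise. The same bound holds for $|S|=N-r$, because multiplying $f_{p,a}$ by $\chi_{[N]}$ preserves its norms.

**Averaging over the matchings.** Let $S$ be a uniformly random set of $r$ triples; the case of $N-r$ triples is identical. Its traces $S_p\subseteq U_p$ are independent and uniform. Given the traces, the matching of player $p$ is uniform among those that map $S_p$ to $S_{p+1}$, and any two of the matchings are independent.

Let $\bar F_p(S_p,S_{p+1})$ be the conditional root mean square of $F_p(S)$. Apply Cauchy–Schwarz given the traces, and then apply it twice more over the traces:

$$\mathbb E[F_1F_2F_3]\le\mathbb E\big[\bar F_1(S_1,S_2)\bar F_2(S_2,S_3)\bar F_3(S_3,S_1)\big]\le\prod_p\|\bar F_p\|_2\le\Big(W_r\Big/\binom Nr\Big)^{3/2}.$$

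So each of the sizes $r$ and $N-r$ contributes at most $W_r^{3/2}\binom Nr^{-1/2}$ to the expectation of (5). For $r\le s$, this is at most $(64s^3/N)^{r/2}\le10^{-r}$. For $s<r\le N/2$, it is at most $(64s/N)^{s/2}=o(1/N)$. The sizes $0$ and $N$ do not occur in (5), since $N$ is even.

The distance is therefore at most $2/9+o(1)<1/3$, a contradiction. ∎
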